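# A Short Proof of the Optimal Complexity Bounds for a Class of Composite Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Chen, Zhang and Wen determined, up to logarithmic factors, the first-order complexity of $\min_x f(x)+h(Ax-b)$ for strongly convex, convex and non-convex $f$. We give a short, self-contained proof of all six of their upper and lower bounds. The upper bounds follow from the ordinary $O(1/N^2)$ estimate for accelerated gradient descent, applied to a smoothed objective and to a multiplier estimation problem. The lower bounds follow from one lemma that slows down a chain function by a factor proportional to the condition number of $A$. The argument also removes the extra logarithmic factors from the leading terms of the upper bounds.

## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+h(Ax-b).\tag{1}$$
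Here $\nabla f$ is $L_f$-Lipschitz, and $h$ is proper, closed and convex with a computable proximal operator. The matrix $A\in\mathbb R^{m\times n}$ has full row rank, and its singular values lie in a known interval $[\mu_A,L_A]$ with $\mu_A>0$. We put $\kappa_A=L_A/\mu_A$, and $\kappa_f=L_f/\mu_f$ when $f$ is $\mu_f$-strongly convex. Linear equality constraints, conic constraints and norm regularizers all fit this form.

The main result of Zhu, Chen, Zhang and Wen [1] is that, up to logarithmic factors, the complexity of (1) is

- $\kappa_A\sqrt{\kappa_f}\log(1/\epsilon)$ for strongly convex $f$,
- $\kappa_AL_f\Delta/\epsilon^2$ for non-convex $f$, where $\Delta$ bounds the initial objective gap,
- $\kappa_AD\sqrt{L_f/\epsilon}$ for convex $f$, where $D$ bounds the initial distance to a solution.

Their upper bounds rest on an inexact dual proximal point method. Its analysis tracks a schedule of tolerances and the drift of the subproblem solutions, and the non-convex case adds a third loop. Their lower bounds track nonzero entries through a two-dimensional array.

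**Contribution.** We prove the bounds in Table 1, which contain the main result of [1]. There are three simplifications.

- In the strongly convex case, we replace the proximal point update of the multiplier by an estimate fitted to the current gradient. Two scalar inequalities then show that each round halves the error. No tolerances or exact subproblem solutions appear.
- In the non-convex case, one warm-started call of the same estimator per proximal gradient step is enough.
- For the lower bounds, a weighted difference matrix turns the constrained problem into an ordinary zero-chain, which reveals one coordinate per iteration. We also use a non-convex chain whose properties can be checked in a few lines.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Strongly convex (Theorems 1, 4) | $O\big(\kappa_A\sqrt{\kappa_f}\log(2+\sqrt{\kappa_f}D_\star/\epsilon)\big)$ | $\Omega\big(\kappa_A\sqrt{\kappa_f}\log(D/\epsilon)\big)$ |
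| Non-convex (Theorems 2, 5) | $O\big(\kappa_AL_f\Delta/\epsilon^2+\kappa_A(J+1)\big)$ | $\Omega\big(\kappa_AL_f\Delta/\epsilon^2\big)$ |
| Convex (Theorems 3, 6) | $O\big(\kappa_AD\sqrt{L_f/\epsilon}\,\log\frac{G^2}{L_f\epsilon}\big)$ | $\Omega\big(\kappa_AD\sqrt{L_f/\epsilon}\big)$ |

*Table 1. The quantities $D_\star$, $J$ and $G$ are defined in Section 3 and do not depend on $\epsilon$. The number $J$ is logarithmic in the initial data. Section 5.2 makes the logarithm in the last row additive.*

**Related works.** The closest later work on the strongly convex case is by Li and Grigas [2], who obtain the optimal rate without extra logarithms. They use two single-loop methods, according to whether $\kappa_A$ or $\sqrt{\kappa_f}$ dominates, and each has its own Lyapunov function with matrix-weighted norms. Our method has two loops, but one short argument covers both regimes. The Chebyshev method of Salim et al. [3] is optimal for equality constraints. The single-loop methods of [4, 5] allow general $h$, but their linear rates have an additional $\kappa_A^2$ term. An $O(1/k^2)$ rate for convex $f$ is also given in [4].

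The ingredients of our algorithms have precedents. The smoothed objective comes from Nesterov's smoothing [6] and is also the subproblem in [1]. Restarting it with a moving center is studied in [7]. Estimating multipliers from a quadratic model is classical in sequential quadratic programming [8, Ch. 18], and the residual $\nabla f(x)+A^{\mathrm T}\lambda$ enters the dual updates of [2, 9]. What we add is Lemma 2 and its combination with Lemma 1. Our non-convex method is close to the near-optimal method of Liu, Lin and Xu [10], which also solves the dual of a proximal gradient subproblem by restarted acceleration. We show that a single run per step suffices.

Slowing a hard function by constraints along a path goes back to distributed optimization [11, 12] and is the approach of [1, 3, 13]. Auxiliary chains are placed between consecutive links in the minimax lower bound of [14]. Our quadratic chain is Nesterov's [15]. Our non-convex chain simplifies that of Carmon et al. [16] and keeps their monotonicity argument.

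**Organization.** Section 2 collects standard tools. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives two refinements that are not needed for Table 1.

**Notations.** Norms are Euclidean, $[t]_+=\max\{t,0\}$, and $h^\star$ is the conjugate of $h$. We write $F^\star=\inf F$ and abbreviate $L=L_f$ and $\mu=\mu_f$. An *oracle call* is one evaluation of $\nabla f$, of $\mathbf{prox}_{\eta h}$, or of a product with $A$ or $A^{\mathrm T}$. By Moreau's identity, $\mathbf{prox}_{\eta h^\star}$ also costs one call.

## 2 Preliminaries

### 2.1 Basic facts and definitions

A function is *$M$-smooth* if its gradient is $M$-Lipschitz. We use four textbook facts [15, 17].

- **(F1)** The conjugate of a proper closed $\ell$-strongly convex function is $1/\ell$-smooth. Its gradient is the maximizer in the definition of the conjugate.
- **(F2)** We have $h(z)=\sup_\nu\{\langle\nu,z\rangle-h^\star(\nu)\}$, and the set of maximizers is $\partial h(z)$.
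- **(F3)** If $p$ is convex and $M$-smooth, then $\|\nabla p(x)-\nabla p(y)\|^2\le 2M\big(p(x)-p(y)-\langle\nabla p(y),x-y\rangle\big)$.
- **(F4)** Let $p$ be convex and differentiable, and let $u$ minimize $p+h(A\cdot-b)$. Since $A$ is surjective, $\nabla p(u)+A^{\mathrm T}\nu=0$ for some multiplier $\nu\in\partial h(Au-b)$.

Apart from (F4), full row rank is used only through
$$\mu_A\|\lambda\|\le\|A^{\mathrm T}\lambda\|.\tag{2}$$

### 2.2 Suboptimality measure

We use the measures of [1].

**Strongly convex case.** The error is $\|x-x^\star\|$, where $x^\star$ is the minimizer.

**Non-convex case.** The error is $\operatorname{SubOpt}_{\mathsf{NC}}(x)=L\|x-T(x)\|$, where
$$T(x)=\mathbf{prox}_{\frac1{2L}h(A\cdot-b)}\Big(x-\frac1{2L}\nabla f(x)\Big).$$
In [1] the weight on $h$ is printed as $1/L$, but the proof there uses the matching weight $1/(2L)$. The two agree for indicator functions. In general the printed version is ours with $h$ replaced by $2h$.

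**Convex case.** For fixed $\rho>0$, the error is
$$\operatorname{SubOpt}_{\mathsf C}(x)=f(x)+h_\rho(Ax-b)-F^\star,\qquad h_\rho(z)=\sup_{\|\nu\|\le\rho}\{\langle\nu,z\rangle-h^\star(\nu)\}.$$
By (F2) and the Cauchy–Schwarz inequality,
$$h_\rho(z)\le h(z')+\rho\|z-z'\|\quad\text{for all }z,z'.\tag{3}$$

### 2.3 Nesterov's accelerated gradient descent

Let $\Phi=p+r$, where $p$ is convex and $M$-smooth and $r$ is proper, closed and convex. The following variant of Nesterov's method and its analysis are standard [18, 19]. We include the proof because we need an arbitrary comparison point.

> **Algorithm 1:** $\mathsf{AGD}(\Phi,y_0,N)$
>
> Set $z_0=y_0$. For $k=1,\dots,N$, with $\theta=\frac2{k+1}$ and $\eta=\frac k{2M}$, compute
> $$w=(1-\theta)y_{k-1}+\theta z_{k-1},\quad z_k=\mathbf{prox}_{\eta r}\big(z_{k-1}-\eta\nabla p(w)\big),\quad y_k=(1-\theta)y_{k-1}+\theta z_k.$$
> Output $y_N$.

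**Proposition 1.** *For every $u\in\operatorname{dom}r$, we have $\Phi(y_N)\le\Phi(u)+2M\|y_0-u\|^2/N^2$.*

*Proof.* At step $k$, the convex function $l=p(w)+\langle\nabla p(w),\cdot-w\rangle+r$ is at most $\Phi$. Since $y_k-w=\theta(z_k-z_{k-1})$ and $M\theta\le1/\eta$, smoothness and convexity give
$$\begin{aligned}\Phi(y_k)&\le(1-\theta)\Phi(y_{k-1})+\theta\Big[l(z_k)+\tfrac1{2\eta}\|z_k-z_{k-1}\|^2\Big]\\&\le(1-\theta)\Phi(y_{k-1})+\theta\Phi(u)+\tfrac{2M}{k(k+1)}\big(\|z_{k-1}-u\|^2-\|z_k-u\|^2\big).\end{aligned}$$
The second line holds because $z_k$ minimizes the $1/\eta$-strongly convex function in brackets. For $k=1$ the term $\Phi(y_0)$ is absent. Subtract $\Phi(u)$, multiply by $k(k+1)$ and sum. ∎

## 3 Upper bounds

### 3.1 Strongly convex case: Intuition

Let $\lambda^\star$ be the multiplier at $x^\star$, so that $A^{\mathrm T}\lambda^\star=-\nabla f(x^\star)$. If $\lambda$ is close to $\lambda^\star$, then smoothing $h$ around $\lambda$ causes little bias. If $x$ is close to $x^\star$, then $\nabla f(x)$ nearly determines $\lambda^\star$. We use these two observations alternately.

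**Primal step.** Let $\mathcal L(x,\nu)=f(x)+\langle\nu,Ax-b\rangle-h^\star(\nu)$ and $\ell=\mu_A^2/(64L)$, and define
$$\Psi_\lambda(x)=\max_\nu\Big\{\mathcal L(x,\nu)-\frac\ell2\|\nu-\lambda\|^2\Big\}.$$
By (F1), $\Psi_\lambda$ is convex and smooth with constant $L+L_A^2/\ell\le65\kappa_A^2L$, and
$$\nabla\Psi_\lambda(x)=\nabla f(x)+A^{\mathrm T}\mathbf{prox}_{h^\star/\ell}\big(\lambda+(Ax-b)/\ell\big).$$
We apply Algorithm 1 to it with $r=0$ and $M=65\kappa_A^2L$.

**Dual step.** For $t>0$, define
$$Q_{x,t}(\lambda)=\frac1{2t}\|\nabla f(x)+A^{\mathrm T}\lambda\|^2-\langle\lambda,Ax-b\rangle+h^\star(\lambda).$$
Minimizing $Q_{x,t}$ is the dual of (1) with $f$ replaced by its quadratic model at $x$ of curvature $t$. With $r=h^\star$ and $M=L_A^2/t$, put
$$\mathsf{Dual}_t(x,\lambda)=\mathsf{AGD}\big(Q_{x,t},\lambda,\lceil16\kappa_A\rceil\big).$$
This takes one gradient of $f$ and $O(\kappa_A)$ other oracle calls.

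### 3.2 Strongly convex case: Analysis

> **Algorithm 2:** strongly convex problems
>
> Given $x_0$ and $\lambda_0$, let $N=\lceil136\kappa_A\sqrt{\kappa_f}\rceil$. For $k=1,2,\dots$, compute
> $$x_k=\mathsf{AGD}(\Psi_{\lambda_{k-1}},x_{k-1},N),\qquad\lambda_k=\mathsf{Dual}_\mu(x_k,\lambda_{k-1}).$$

By (F2) and (F4),
$$E(x):=\mathcal L(x,\lambda^\star)-F^\star=f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle.$$
We measure the primal and dual errors by
$$R(x)=\sqrt{2LE(x)},\qquad P(\lambda)=\|A^{\mathrm T}(\lambda-\lambda^\star)\|.$$
Strong convexity and smoothness give
$$\sqrt{L\mu}\,\|x-x^\star\|\le R(x)\le L\|x-x^\star\|.\tag{4}$$
For $0\le t\le\mu$, fact (F3) applied to $f-\frac t2\|\cdot\|^2$ gives
$$\|\nabla f(x)-\nabla f(x^\star)-t(x-x^\star)\|\le R(x).\tag{5}$$

**Lemma 1.** *The point $x^+=\mathsf{AGD}(\Psi_\lambda,x,N)$ satisfies*
$$R(x^+)\le\tfrac18P(\lambda)+17\kappa_AL\|x-x^\star\|/N.$$

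*Proof.* By (F2), $\Psi_\lambda(x^\star)\le F^\star$. Take $\nu=\lambda^\star$ in the definition of $\Psi_\lambda(x^+)$, and take $u=x^\star$ in Proposition 1. This gives
$$E(x^+)-\frac\ell2\|\lambda-\lambda^\star\|^2\le\Psi_\lambda(x^+)-F^\star\le\frac{130\kappa_A^2L\|x-x^\star\|^2}{N^2}.\tag{6}$$
Multiplying by $2L$ and using (2), we obtain
$$R(x^+)^2\le\tfrac1{64}P(\lambda)^2+260\kappa_A^2L^2\|x-x^\star\|^2/N^2.$$
Take square roots. ∎

The next lemma does not require convexity of $f$.

**Lemma 2.** *Let $\lambda^+=\mathsf{Dual}_t(x,\lambda)$. For every pair $(u,\nu)$ with $\nu\in\partial h(Au-b)$,*
$$\|A^{\mathrm T}(\lambda^+-\nu)\|\le\tfrac18\|A^{\mathrm T}(\lambda-\nu)\|+2\|\nabla f(x)+t(u-x)+A^{\mathrm T}\nu\|.$$

*Proof.* Put $q=\nabla f(x)+t(u-x)$. Expanding the square shows that
$$Q_{x,t}(y)=\frac1{2t}\|q+A^{\mathrm T}y\|^2+\big[h^\star(y)-\langle y,Au-b\rangle\big]+\text{const}.$$
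By (F2), the bracket is minimized at $y=\nu$. Proposition 1 with comparison point $\nu$, followed by (2), therefore gives
$$\|q+A^{\mathrm T}\lambda^+\|^2-\|q+A^{\mathrm T}\nu\|^2\le\frac{4L_A^2\|\lambda-\nu\|^2}{(16\kappa_A)^2}\le\frac1{64}\|A^{\mathrm T}(\lambda-\nu)\|^2.$$
The claim follows from $\|A^{\mathrm T}(\lambda^+-\nu)\|\le\|q+A^{\mathrm T}\lambda^+\|+\|q+A^{\mathrm T}\nu\|$. ∎

**Theorem 1.** *Let $f$ be $\mu$-strongly convex, and let $D_\star=\|x_0-x^\star\|+\|A^{\mathrm T}(\lambda_0-\lambda^\star)\|/L$. Then Algorithm 2 satisfies*
$$\|x_k-x^\star\|\le2^{-k}\sqrt{\kappa_f}\,D_\star.$$
*In particular, it reaches distance $\epsilon$ within $O\big(\kappa_A\sqrt{\kappa_f}\log(2+\sqrt{\kappa_f}D_\star/\epsilon)\big)$ oracle calls.*

*Proof.* Write $R_k=R(x_k)$ and $P_k=P(\lambda_k)$. Lemma 1 and (4) give the first inequality below. Lemma 2 at $(u,\nu)=(x^\star,\lambda^\star)$ and (5) give the second:
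$$R_k\le\tfrac18(R_{k-1}+P_{k-1}),\qquad P_k\le\tfrac18P_{k-1}+2R_k.$$
Hence
$$R_k+P_k\le3R_k+\tfrac18P_{k-1}\le\tfrac12(R_{k-1}+P_{k-1}).$$
By (4), $R_0+P_0\le LD_\star$ and $\|x_k-x^\star\|\le R_k/\sqrt{L\mu}$. Each round costs $O(\kappa_A\sqrt{\kappa_f})$ calls. ∎

### 3.3 Non-convex case

The point $T(x)$ minimizes the convex model
$$m_x(u)=f(x)+\langle\nabla f(x),u-x\rangle+L\|u-x\|^2+h(Au-b).$$
By smoothness, $F(u)+\frac L2\|u-x\|^2\le m_x(u)\le F(u)+\frac{3L}2\|u-x\|^2$. Therefore
$$F(T(x))+\tfrac L2\|T(x)-x\|^2\le F(u)+\tfrac{3L}2\|u-x\|^2\quad\text{for all }u.\tag{7}$$

Define $X(x,\lambda)=x-\frac1{2L}(\nabla f(x)+A^{\mathrm T}\lambda)$, which is $\frac32$-Lipschitz in $x$. By (F4), $T(x)=X(x,\nu)$ for some $\nu\in\partial h(AT(x)-b)$. For the pair $(T(x),\nu)$ and $t=2L$, the last term in Lemma 2 vanishes. Hence
$$\|X(x,\mathsf{Dual}_{2L}(x,\lambda))-T(x)\|\le\tfrac18\|X(x,\lambda)-T(x)\|.\tag{8}$$

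> **Algorithm 3:** non-convex problems
>
> Let $J=\lceil\log_8(1+\|\nabla f(x_0)\|/\sqrt{L\Delta})\rceil$. Obtain $\lambda_0$ by applying $\mathsf{Dual}_{2L}(x_0,\cdot)$ $J$ times, starting from $0$. For $k=0,\dots,K-1$, compute
> $$\lambda_{k+1}=\mathsf{Dual}_{2L}(x_k,\lambda_k),\qquad x_{k+1}=X(x_k,\lambda_{k+1}).$$

**Theorem 2.** *If $F(x_0)-F^\star\le\Delta$, then Algorithm 3 satisfies*
$$\min_{0\le k<K}\operatorname{SubOpt}_{\mathsf{NC}}(x_k)\le6\sqrt{L\Delta/K}.$$
*In particular, it reaches accuracy $\epsilon$ within $O\big(\kappa_AL\Delta/\epsilon^2+\kappa_A(J+1)\big)$ oracle calls.*

*Proof.* Put $s=\sqrt{\Delta/L}$. Define vectors $r,e\in\mathbb R^K$ by
$$r_k=\|x_k-T(x_k)\|,\qquad e_k=\|x_{k+1}-T(x_k)\|,\qquad 0\le k<K.$$
Apply (7) at $x_0$ with $u=x_0$, and at $x_k$ with $u=T(x_{k-1})$ for $k\ge1$. Summing gives
$$\|r\|^2\le2s^2+3\|e\|^2.\tag{9}$$
By (8) and the choice of $J$,
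$$8e_0\le8^{-J}\big(r_0+\|\nabla f(x_0)\|/(2L)\big)\le r_0+s.$$
For $k\ge1$ we have $x_k=X(x_{k-1},\lambda_k)$, so (8) gives
$$8e_k\le\|X(x_k,\lambda_k)-x_k\|+r_k\le\tfrac32\|x_k-x_{k-1}\|+r_k\le\tfrac32(r_{k-1}+e_{k-1})+r_k.$$
The triangle inequality in $\mathbb R^K$ yields $8\|e\|\le s+\frac52\|r\|+\frac32\|e\|$, that is, $13\|e\|\le2s+5\|r\|$. With (9),
$$\|r\|\le\sqrt2\,s+\sqrt3\,\|e\|\le2s+\tfrac23\|r\|.$$
Thus $\|r\|\le6s$, and $\min_kLr_k\le6\sqrt{L\Delta/K}$. The algorithm calls $\mathsf{Dual}$ exactly $J+K$ times. ∎

**Remark 1.** For infeasible $x_0$, the assumption in [1] is $F(u_0)-F^\star\le\Delta'$, where $u_0$ minimizes $F+L\|\cdot-x_0\|^2$. This case is covered too. By Theorem 1 with condition number $3$, a point $x_0'$ within $\sqrt{\Delta'/L}$ of $u_0$ costs $\tilde O(\kappa_A)$ calls. Start Algorithm 3 from $x_0'$ and take $u=u_0$ in the first use of (7). The proof then holds with $\Delta=\frac52\Delta'$.

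### 3.4 Convex case

As in [1], we regularize. Let $x^\star$ be a minimizer with $\|x_0-x^\star\|\le D$, and put $G=\|\nabla f(x_0)\|+2LD+\rho L_A$. By smoothness and (3),
$$f(x)+h_\rho(Ax-b)\le F(u)+G\|x-u\|\quad\text{whenever }\|x-x_0\|,\|u-x_0\|\le2D.\tag{10}$$

**Theorem 3.** *Let $f$ be convex and $0<\epsilon\le LD^2$. A point with $\operatorname{SubOpt}_{\mathsf C}\le\epsilon$ can be found within $O\big(\kappa_AD\sqrt{L/\epsilon}\,\log\frac{G^2}{L\epsilon}\big)$ oracle calls.*

*Proof.* The function $\tilde f=f+\frac\epsilon{2D^2}\|\cdot-x_0\|^2$ is $2L$-smooth and $\epsilon/D^2$-strongly convex. Let $\tilde x$ minimize $\tilde F=\tilde f+h(A\cdot-b)$. From $\tilde F(\tilde x)\le\tilde F(x^\star)$ and $F(\tilde x)\ge F^\star$ we get
$$\|\tilde x-x_0\|\le D,\qquad F(\tilde x)\le\tilde F(\tilde x)\le F^\star+\epsilon/2.$$
By (10), any point within $\epsilon/(2G)\le D/4$ of $\tilde x$ has error at most $\epsilon$. Apply Theorem 1 to $\tilde F$ with $\lambda_0=0$. The condition number is $2LD^2/\epsilon\le G^2/(L\epsilon)$, and
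$$D_\star\le D+\|\nabla\tilde f(\tilde x)\|/(2L)\le G/L.$$
This gives the stated count. ∎

## 4 Lower bounds

### 4.1 Problem classes and algorithm class

We use the classes of [1]. In each of them, $f$ is $L$-smooth and $A$ has full row rank and condition number at most $\kappa_A$, where $\kappa_A\ge1$ is arbitrary.

- In $\mathcal F_{\rm SC}$, $f$ is $\mu$-strongly convex and $\|x_0-x^\star\|\le D$.
- In $\mathcal F_{\rm NC}$, $F(x_0)-F^\star\le\Delta$.
- In $\mathcal F_{\rm C}$, $f$ is convex and $\|x_0-x^\star\|\le D$.

As in [1], we take $x_0=0$ and $\lambda_0=0$. A *first-order linear span algorithm* has $(x_k,\lambda_k)\in\mathcal S^x_{k+1}\times\mathcal S^\lambda_{k+1}$, where $\mathcal S_0^x=\{0\}$, $\mathcal S_0^\lambda=\{0\}$ and
$$\begin{aligned}\mathcal S^x_{k+1}&=\operatorname{Span}\{x,\ \nabla f(x),\ A^{\mathrm T}\lambda:\ x\in\mathcal S_k^x,\ \lambda\in\mathcal S_k^\lambda\},\\\mathcal S^\lambda_{k+1}&=\operatorname{Span}\{\lambda,\ \mathbf{prox}_{\eta h^\star}(\lambda+\eta(Ax-b)):\ x\in\mathcal S_k^x,\ \lambda\in\mathcal S_k^\lambda,\ \eta>0\}.\end{aligned}$$

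Our algorithms belong to this class, and each step of Algorithm 1 takes $O(1)$ of its iterations. For the primal step, this follows from the formula for $\nabla\Psi_\lambda$. For the dual step, the negative gradient of the smooth part of $Q_{x,t}$ at $w$ is $A\hat x-b$, where $\hat x=x-(\nabla f(x)+A^{\mathrm T}w)/t$.

### 4.2 The construction of hard instance

All our instances have the form $\min\{f(x):Ax=0\}$. We start from a chain
$$g(z)=\sum_{i=1}^d\varphi(z_{i-1},z_i)+\frac\mu2\|z\|^2,\qquad z\in\mathbb R^d,\quad z_0:=\alpha,$$
where $\alpha>0$, $\mu\ge0$, and $\varphi:\mathbb R^2\to\mathbb R$ is $L_\varphi$-smooth with $\nabla\varphi(0,0)=0$. We then stretch each variable $z_i$ into a block of length
$$N=\max\{2,\lfloor\kappa_A/3\rfloor\}\ge\kappa_A/6.$$

Let $\omega=(\sqrt N,1,\dots,1,\sqrt N)\in\mathbb R^N$, and define $B\in\mathbb R^{(N-1)\times N}$ by
$$(By)_j=y_{j+1}/\omega_{j+1}-y_j/\omega_j.$$
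Write $x=(x[1],\dots,x[d])$ with $x[i]\in\mathbb R^N$, and set
$$A=\operatorname{diag}(B,\dots,B),\qquad(Uz)[i]=z_i\,\omega/\|\omega\|.$$
The kernel of $B$ is spanned by $\omega$. So $A$ has full row rank, and $U$ is an isometry from $\mathbb R^d$ onto $\ker A$.

Finally, let $\gamma=\|\omega\|/\sqrt N\le\sqrt3$ and
$$f(x)=\varphi(\alpha,\gamma x[1]_1)+\sum_{i=2}^d\varphi\big(\gamma x[i-1]_N,\ \gamma x[i]_1\big)+\frac\mu2\|x\|^2.$$
By construction, $f(Uz)=g(z)$. The large end weights in $\omega$ keep $\gamma$ bounded, so the stretching costs only a constant factor in smoothness.

**Lemma 3.** *This instance has the following properties.*

1. *The condition number of $A$ is at most $\kappa_A$.*
2. *The function $f$ is $(3L_\varphi+\mu)$-smooth.*
3. *For any linear span algorithm and any $k<jN$, we have $x_k[i]=0$ for all $i>j$.*

*Proof.* Part 1. If $N=2$, then $B$ has one row and the condition number is $1$. Suppose $N>2$. Since all $\omega_j\ge1$, we have $\|B\|\le2$. Let $y\perp\omega$ and $c_j=y_j/\omega_j$. The Cauchy–Schwarz inequality gives $|c_j-c_1|\le\sqrt N\|By\|$, so
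$$\|y\|^2\le\|y-c_1\omega\|^2=\sum_{j\ge2}\omega_j^2(c_j-c_1)^2\le2N^2\|By\|^2.$$
The condition number is therefore at most $2\sqrt2N\le\kappa_A$.

Part 2. The terms involving $\varphi$ depend on disjoint sets of coordinates, and $\gamma^2\le3$.

Part 3. Let $V_k$ be the span of the first $k$ coordinate vectors of $\mathbb R^{Nd}$. The first term of $f$ depends only on the first coordinate. Every other $\varphi$-term depends on two consecutive coordinates and has zero gradient when both vanish. Hence $\nabla f(V_k)\subset V_{k+1}$. Also $A^{\mathrm T}AV_k\subset V_{k+1}$, because $A^{\mathrm T}A$ is tridiagonal. Since $h^\star=0$ and $b=0$, induction gives $\mathcal S_k^x\subset V_k$ and $\mathcal S_k^\lambda\subset AV_k$. Thus $x_k\in V_{k+1}\subset V_{jN}$. ∎

### 4.3 Strongly convex case

**Theorem 4.** *Let $\kappa_f\ge2$ and $0<\epsilon\le D/20$. There is an instance in $\mathcal F_{\rm SC}$ on which every linear span algorithm needs $\Omega\big(\kappa_A\sqrt{\kappa_f}\log(D/\epsilon)\big)$ iterations to reach $\|x_k-x^\star\|\le\epsilon$.*

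*Proof.* Take $\varphi(s,t)=\frac{L-\mu}{12}(s-t)^2$, so that $L_\varphi=(L-\mu)/3$. Then $f$ is $L$-smooth and $\mu$-strongly convex.

Put $\beta=6/(\kappa_f-1)$ and $\Lambda=\log\frac D{\sqrt2\epsilon}$. Let $j$ be the largest integer with $j\sqrt\beta<\Lambda$, and let $d=2j$. Since $\sqrt\beta\le\sqrt6<\log(20/\sqrt2)\le\Lambda$, we have $j\ge1$. Hence $2j\ge j+1\ge\Lambda/\sqrt\beta$.

The solution is $x^\star=Uz$, where $\nabla g(z)=0$. This equation reads
$$z_{i-1}+z_{i+1}=(2+\beta)z_i\quad(1\le i\le d),\qquad z_{d+1}:=z_d.$$
It is solved by $z_i=c\cosh\big((d+\frac12-i)\tau\big)$, where $2\cosh\tau=2+\beta$ and $0<\tau\le\sqrt\beta$. Choose $c>0$, and with it $\alpha=z_0$, so that $\|z\|=D$.

The inequality $\cosh(a-j\tau)\ge e^{-j\tau}\cosh a$ gives $z_i\le e^{j\tau}z_{i+j}$ for $i\le j$. Therefore $D^2\le2e^{2j\tau}\sum_{i>j}z_i^2$. For $k<jN$, Lemma 3 now yields
$$\|x_k-x^\star\|^2\ge\sum_{i>j}z_i^2\ge\tfrac12e^{-2j\tau}D^2>\epsilon^2.$$
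Finally, $jN\ge\kappa_A\Lambda/(12\sqrt\beta)$, where $\beta\le12/\kappa_f$ and $\Lambda\ge\frac12\log(D/\epsilon)$. ∎

### 4.4 Non-convex case

Define
$$\varphi_0(s,t)=[-t]_+^2-a(s)(2+\arctan t),\qquad a(s)=\frac{[s]_+^2}{1+s^2}.$$

**Lemma 4.** *The function $\varphi_0$ is $9$-smooth and satisfies $\nabla\varphi_0(0,0)=0$, $\varphi_0\ge-4$ and $\varphi_0(s,0)\le0$. Both partial derivatives are nonpositive everywhere, and $\partial_t\varphi_0(s,t)\le-\frac14$ when $s\ge1\ge t$.*

*Proof.* We have $0\le a\le1$, $0\le a'\le1$ and $a(0)=a'(0)=0$, and $a'$ is $2$-Lipschitz. Also $0<2+\arctan t<4$. This gives the bounds on the values. The partial derivatives
$$\partial_s\varphi_0=-a'(s)(2+\arctan t),\qquad\partial_t\varphi_0=-2[-t]_+-\frac{a(s)}{1+t^2}$$
are continuous and nonpositive, and they vanish at the origin. Off the axes, the Hessian entries $ss$, $st$ and $tt$ are at most $8$, $1$ and $3$ in absolute value. So $\varphi_0$ is $9$-smooth.

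If $s\ge1$ and $|t|\le1$, then $a(s)/(1+t^2)\ge\frac14$. If $t<-1$, then $2[-t]_+>2$. ∎

**Theorem 5.** *Let $0<\epsilon\le\sqrt{L\Delta}/200$. There is an instance in $\mathcal F_{\rm NC}$ on which every linear span algorithm needs $\Omega(\kappa_AL\Delta/\epsilon^2)$ iterations to reach $\operatorname{SubOpt}_{\mathsf{NC}}(x_k)\le\epsilon$.*

*Proof.* Take $\mu=0$ and
$$\varphi(s,t)=\frac{L\alpha^2}{27}\varphi_0\Big(\frac s\alpha,\frac t\alpha\Big),\qquad\alpha=\frac{360\epsilon}L,\qquad d=\Big\lfloor\frac{L\Delta}{19200\epsilon^2}\Big\rfloor\ge2.$$
By Lemmas 3 and 4, $f$ is $L$-smooth, and $F(0)-F^\star=g(0)-\inf g\le4dL\alpha^2/27\le\Delta$.

Let $x=x_k$ with $k<(d-1)N$, and put $z=U^{\mathrm T}x$. Lemma 3 gives $z_d=0$, so there is a first index $i\ge1$ with $z_i<\alpha$. Then $z_{i-1}\ge\alpha$, and Lemma 4 gives $\partial_ig(z)\le-L\alpha/108<-3\epsilon$.

Let $\Pi=UU^{\mathrm T}$ be the projection onto $\ker A$. The decomposition
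$$x-T(x)=(x-\Pi x)+\tfrac1{2L}\Pi\nabla f(x)$$
is orthogonal, so each summand has norm at most $\|x-T(x)\|$. Consequently,
$$3\epsilon<\|\nabla g(z)\|=\|\Pi\nabla f(\Pi x)\|\le\|\Pi\nabla f(x)\|+L\|x-\Pi x\|\le3\operatorname{SubOpt}_{\mathsf{NC}}(x).$$
At least $(d-1)N=\Omega(\kappa_AL\Delta/\epsilon^2)$ iterations are therefore needed. ∎

### 4.5 Convex case

As in [1], we reduce to the strongly convex instance.

**Theorem 6.** *Let $\rho>0$ and $0<\epsilon\le LD^2/1600$. There is an instance in $\mathcal F_{\rm C}$ on which every linear span algorithm needs $\Omega(\kappa_AD\sqrt{L/\epsilon})$ iterations to reach $\operatorname{SubOpt}_{\mathsf C}(x_k)\le\epsilon$.*

*Proof.* Use the instance of Theorem 4 with $\mu=800\epsilon/D^2\le L/2$ and target distance $D/20$. Multiplying $A$ by a positive constant divides $\lambda^\star$ by that constant and does not affect Lemma 3. So we may assume $\|\lambda^\star\|\le\rho$. Then
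$$\operatorname{SubOpt}_{\mathsf C}(x)=f(x)-F^\star+\rho\|Ax\|\ge\mathcal L(x,\lambda^\star)-F^\star\ge\frac\mu2\|x-x^\star\|^2.$$
Accuracy $\epsilon$ thus forces $\|x_k-x^\star\|\le D/20$. By Theorem 4, this takes $\Omega(\kappa_A\sqrt{L/\mu})=\Omega(\kappa_AD\sqrt{L/\epsilon})$ iterations. ∎

This completes the proof of all bounds in Table 1.

## 5 Refinements

### 5.1 Linear equality constrained problem

As in [1], the rank assumption can be dropped for a feasible constraint $Ax=b$. Let $\mu_A$ be a lower bound on the *nonzero* singular values, so that (2) holds on the range $\mathcal R(A)$.

The multipliers in (F4) still exist, because $(\ker A)^\perp=\mathcal R(A^{\mathrm T})$, and they can be chosen in $\mathcal R(A)$. Since $h^\star=0$ and $b\in\mathcal R(A)$, the map $\mathsf{Dual}_t(x,\cdot)$ preserves $\mathcal R(A)$. We apply (2) only to differences between dual iterates and multipliers. Hence Theorems 1–3 hold unchanged when the dual variable starts at $0$.

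### 5.2 Removing the logarithmic factor for convex problems

The logarithm in Theorem 3 counts rounds of equal length. It becomes additive if the round lengths double instead.

**Theorem 7.** *In the setting of Theorem 3, $O\big(\kappa_AD\sqrt{L_f/\epsilon}+\kappa_A\log\frac{G^2}{L_f\epsilon}\big)$ oracle calls suffice.*

*Proof.* It is enough to reach accuracy $2\epsilon$. In this proof $L=2L_f$ and $\mu=\epsilon/D^2$. The objects $\mathcal L,\Psi,R,P,m_x,T,X$ and $\mathsf{Dual}$ refer to the regularized problem $\tilde F$, and $G$ keeps its earlier value.

Put $\sigma=\sqrt{L\epsilon/7}$. Let $K\ge1$ be the least integer with $G\le2^{K+3}\sigma$, and let $\sigma_k=2^{K-k}\sigma$. Starting from $\lambda_0=0$, compute for $k=1,\dots,K$
$$x_k=\mathsf{AGD}\big(\Psi_{\lambda_{k-1}},x_0,\lceil17\kappa_ALD/\sigma_k\rceil\big),\qquad\lambda_k=\mathsf{Dual}_\mu(x_k,\lambda_{k-1}).$$
This costs $O(\kappa_ALD/\sigma+\kappa_AK)$ calls. Lemmas 1 and 2 give
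$$R_k\le\tfrac18P_{k-1}+\sigma_k,\qquad P_k\le\tfrac38P_{k-1}+2\sigma_k.$$
Since $P_0=\|\nabla\tilde f(\tilde x)\|\le G\le8\sigma_0$, induction gives $P_k\le8\sigma_k$. So $x=x_K$ and $\lambda=\lambda_{K-1}$ satisfy $P(\lambda)\le16\sigma$ and $R(x)\le3\sigma$. By (5) with $t=0$, and by (6),
$$\|\nabla\tilde f(x)+A^{\mathrm T}\lambda\|\le19\sigma,\qquad\Psi_\lambda(x)\le\tilde F(\tilde x)+\frac{\sigma^2}{2L}.$$

Write $T(x)=X(x,\nu)$ with $\nu\in\partial h(AT(x)-b)$, and put $q=\nabla\tilde f(x)+A^{\mathrm T}\nu$. By (2),
$$\frac\ell2\|\nu-\lambda\|^2\le\frac{\|A^{\mathrm T}(\nu-\lambda)\|^2}{128L}\le\frac{\|q\|^2+361\sigma^2}{64L}.$$
Using (F2) and then the definition of $\Psi_\lambda$, we get
$$\tilde F(T(x))\le m_x(T(x))=\mathcal L(x,\nu)-\frac{\|q\|^2}{4L}\le\Psi_\lambda(x)+\frac{361\sigma^2}{64L}\le\tilde F(\tilde x)+\epsilon\le F^\star+\frac32\epsilon.$$
Hence $F(T(x))\le F^\star+\frac32\epsilon$ and $\|T(x)-x_0\|\le\sqrt3D$.

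It remains to approximate $T(x)$. We have $\|X(x,\lambda)-x\|\le19\sigma/(2L)\le3D$, and (4) gives $\|x-\tilde x\|\le2D$. Therefore $\|X(x,\lambda)-T(x)\|\le8D$. By (8), a further $O(\log(GD/\epsilon))$ calls of $\mathsf{Dual}_{2L}(x,\cdot)$ produce a point within $\epsilon/(2G)\le D/4$ of $T(x)$. By (10), its error is at most $2\epsilon$. Both $K$ and $\log(GD/\epsilon)$ are $O\big(\log\frac{G^2}{L_f\epsilon}\big)$. ∎

## 6 Conclusions

The upper bounds of [1] follow from two applications of the basic estimate for accelerated gradient descent, and the lower bounds follow from stretching a chain function. With the initial data fixed and $\epsilon\to0$, the resulting bounds match up to absolute constants in all three cases. We have not determined whether the lower-order logarithmic terms involving the initial data are necessary.
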